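# The String Length a Genetic Algorithm Needs for Its Stable Neutral Networks to Be Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Simple Genetic Algorithm (GA) whose strings of length $l$ code $m$ actions with state dependent payoffs, under any crossover operator that can separate every two positions. Dawid proved that homogeneous strict equilibria are stable for the expected dynamics without mutation. We determine how much of the converse can be obtained from a redundant coding chosen independently of the payoffs. We first extend his stability criterion from single strings to neutral networks, the connected components of the set of strings coding one action. We then ask that every stable network earn at least a fraction $\rho$ of the best reply payoff. The largest $m$ for which some coding achieves this is $\sqrt{2^lV(\rho)}$ up to a factor $O(l^3)$, where $V(\rho)$ counts the sets of positions that crossover keeps together with probability at least $\rho$. An exact converse thus requires doubling the string length, asymptotically. For $m=\lfloor2^{\alpha l}\rfloor$, $1/2<\alpha<1$, and crossover probability $\chi>0$, the best fraction tends to $1-\chi(2\alpha-1)$ under one point crossover and to $1-\chi$ under uniform crossover.

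## 1. Introduction

Holland's Genetic Algorithms [14] serve in economics as models of a population of learning agents (e.g., Arifovic [2]). The fitness of a string is then a payoff that depends on what the other agents do. Building on the exact model of Vose and Liepins [20] and Nix and Vose [16], Dawid [8] calculated the spectrum of the expected dynamics at the homogeneous states of such a system. Vose and Wright [21] obtained the same spectrum for state independent fitness. Dawid concluded that every homogeneous strict equilibrium is stable. His conditions also show that the converse fails, because crossover may destroy a better string faster than selection multiplies it. For two loci this effect is well understood in population genetics (see Park and Krug [17]).

Dawid pointed out that stability depends on the coding, and simulations by Dawid and Kopel [9] and Waltman *et al.* [22] show that the coding can change the economic conclusions. A natural remedy is to code each action by many strings, so that the population can drift to a string from which a better action is within reach. Such codings have been studied by Ebner, Shackleton, and Shipman [10] and Rothlauf and Goldberg [18], and recombination on neutral networks by Szöllősi and Derényi [19]. The criterion of [8, 21] cannot establish stability here, since each neutral bit contributes an eigenvalue 1. We know of no earlier result on how much redundancy the converse requires.

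In this paper we answer this question, up to $O(\log l)$ bits, for every crossover operator that can separate any two positions and for every level of approximation. The main step is a stability criterion for whole neutral networks, which needs neither hyperbolicity nor weak selection (section 3). It yields a lower bound valid for all codings, and we construct codings that nearly attain it (section 4). In section 5 we show that the threshold for an exact converse also applies to the limit distribution of the Markov chain, when the mutation probability vanishes before the population grows.

For the exact converse our criterion leads to a known combinatorial problem. Ahlswede *et al.* [1] studied partitions of the cube into mutually adjacent sets, and the counting argument in Proposition 4 extends their upper bound. Partitions with connected parts are clique minors, which were constructed by Kotlov [15], Chandran and Sivadasan [5], and Wood [24]. We claim nothing new about that combinatorial problem. Our contribution is the stability theory that makes such counting binding for the GA, and the resulting tradeoff for general crossover operators and approximate equilibria.

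## 2. The Markov model with a redundant coding

Let $L=\{1,\dots,l\}$ with $l\ge2$. We identify a binary string with the set of positions where it has the value 1. Let $\Omega$ be the set of the $r=2^l$ strings, $\Lambda$ the simplex of distributions on $\Omega$, and $e_k$ the homogeneous state of the string $k$. We write $\oplus$ for the exclusive or, and call $j$ and $k$ neighbors if $|j\oplus k|=1$. The norm on $\Lambda$ is the $\ell^1$ norm, and $\log$ has base 2.

There is a set $A$ of $m\ge2$ actions. If the actions are used with frequencies $\xi$, action $a$ earns $u_a(\xi)$, where $u_a$ is positive and continuous. We write $u_b(a)$ for the payoff of $b$ when everybody uses $a$. The action $a$ is an *equilibrium* if $u_a(a)\ge u_b(a)$ for all $b\ne a$, and a *strict equilibrium* if all these inequalities are strict.

A *coding* is a map $c$ from $\Omega$ onto $A$. The fitness of the string $k$ in state $\phi$ is $f_k(\phi)=u_{c(k)}(\xi)$, where $\xi$ is the image of $\phi$ under $c$. Proportional selection chooses $k$ with probability
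$$\hat\phi_k=\frac{f_k(\phi)\phi_k}{\sum_jf_j(\phi)\phi_j}.$$

A crossover operator is a distribution $\nu$ on the masks $X\subseteq L$ with $\nu(X)=\nu(L\setminus X)$. An offspring takes the bits in $X$ from one selected parent and the other bits from a second, independently selected parent. Each bit is then flipped independently with probability $\mu$. The next generation consists of $n$ independent offspring. For $\mu=0$ we denote the distribution of an offspring by $G(\phi)$, so that the expected dynamics is
$$\phi^{t+1}=G(\phi^t).\tag{1}$$

For $S\subseteq L$ let
$$R(S)=\nu\{X:\ S\subseteq X\text{ or }S\cap X=\emptyset\}$$
be the probability that crossover keeps $S$ together. The function $R$ does not increase when $S$ grows, and $R(S)=1$ for $|S|\le1$. *Throughout the paper we assume that $R(S)<1$ whenever $|S|\ge2$.* This holds for one point and uniform crossover with probability $\chi\in(0,1]$, where for $S\ne\emptyset$ we have, respectively,
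$$R(S)=1-\chi\,\frac{\max S-\min S}{l-1}\qquad\text{and}\qquad R(S)=1-\chi+\chi2^{1-|S|}.\tag{2}$$

Let $z_S(\phi)=\sum_{j\supseteq S}\phi_j$, and let $x_i=z_{\{i\}}$ be the frequency of the value 1 at position $i$. For $S\neq\emptyset$ the definition of crossover gives
$$z_S(G(\phi))=R(S)z_S(\hat\phi)+\sum_{X:\ \emptyset\ne S\cap X\ne S}\nu(X)\,z_{S\cap X}(\hat\phi)\,z_{S\setminus X}(\hat\phi).\tag{3}$$
In particular crossover does not change the frequencies $x_i$.

A *(neutral) network* of the action $a$ is a connected component $C$ of $c^{-1}(a)$ with respect to the neighbor relation. Let $Z(C)$ be the set of states that have independent bits and are supported in $C$. This is a compact set of fixed points of (1). It contains $e_k$ for every $k\in C$, and the segment from $e_j$ to $e_k$ for all neighbors $j,k\in C$. For a one-to-one coding the sets $Z(C)$ are just the homogeneous states.

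We call $C$ *stable* if $Z(C)$ is an asymptotically stable set of (1), and *unstable* if $Z(C)$ is not even Lyapunov stable.

## 3. Stability of the neutral networks

For a network $C$ we define
$$\lambda(C)=\max\left\{R(j\oplus k)\frac{f_j(e_k)}{f_k(e_k)}:\ k\in C,\ j\notin C\right\}.$$
If $C$ is a single string, this is the largest eigenvalue in Proposition 1 of [8]. In general $Z(C)$ is not a manifold, and near its corners the force that returns the population to $Z(C)$ can vanish to high order. Nevertheless the same quantity decides stability.

**Proposition 1.** If $\lambda(C)<1$, then $C$ is stable. More precisely, every point of $Z(C)$ is Lyapunov stable, and every orbit starting close enough to $Z(C)$ converges to a point of $Z(C)$. If $\lambda(C)>1$, then $C$ is unstable.

**Proof.** Let $g_j(\phi)$ be $f_j(\phi)$ divided by the common fitness of the strings in $C$. Thus $g_j\equiv1$ for $j\in C$, and every $g_j$ is constant on $Z(C)$.

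Assume $\lambda(C)<1$ and fix $\psi\in Z(C)$. Let $I$ be the set of positions whose bit is constant under $\psi$. After renaming bit values we may assume that these bits are 0. Then every string disjoint from $I$ belongs to $C$.

Call a set $S\subseteq I$ *deep* if $S\supsetneq j\cap I$ for some $j\notin C$, and call a string $j$ deep if $j\cap I$ is deep. Deep sets have at least two elements, and their supersets in $I$ are deep. We claim that
$$R(j\cap I)\,g_j(\psi)<1\ \text{ if $j$ is deep},\qquad g_j(\psi)<1\ \text{ if $j\notin C$ is not deep}.\tag{4}$$
For a deep $j\in C$ this follows from $|j\cap I|\ge2$. For a deep $j\notin C$ we use $\lambda(C)<1$ with $k=j\setminus I$. If $j\notin C$ is not deep, deleting one element of $j\cap I$ gives a neighbor $k\in C$, and we use $\lambda(C)<1$ with this $k$.

Choose $\beta>0$ and $0<\delta_0\le\min(\beta/2,1/(2l))$ such that, within distance $\delta_0$ of $\psi$, the left-hand sides in (4) are at most $1-\beta$ and $x_i\in[\beta,1-\beta]$ for $i\notin I$. Suppose that $\phi^0,\dots,\phi^T$ lie within distance $\delta\le\delta_0$ of $\psi$, and put
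$$\varepsilon=\|\phi^0-\psi\|,\qquad y(\phi)=\sum_{j\notin C}\phi_j,\qquad Y=\sum_{t=0}^Ty(\phi^t).$$
The letter $K$ denotes constants that do not depend on $\delta$, $T$, or the orbit. Our aim is to show $Y\le K\varepsilon$. The mean $\bar g=\sum_jg_j\phi_j$ satisfies $1-y\le\bar g\le1+Ky$, and therefore
$$\hat\phi_j\le K\phi_j,\qquad\|\hat\phi-\phi\|\le Ky(\phi).\tag{5}$$

*Step 1: correlations between the bits.* Put $P_S=\prod_{i\in S}x_i$, $\Delta_S=z_S-P_S$, and $\Delta=\max_{S\subseteq L}|\Delta_S|$. For disjoint $S',S''$ with union $S$ we have
$$z_{S'}z_{S''}=P_S+\Delta_{S'}z_{S''}+P_{S'}\Delta_{S''}.\tag{6}$$
Hence (3) and (5) give
$$|\Delta_S(\phi^{t+1})|\le R(S)|\Delta_S(\phi^t)|+2\max_{S'\subsetneq S}|\Delta_{S'}(\phi^t)|+Ky(\phi^t).$$
We have $\Delta_S\equiv0$ for $|S|\le1$, $R(S)<1$ for $|S|\ge2$, and $\Delta(\phi^0)\le K\varepsilon$. We sum over $t$ and use induction on $|S|$, as in Geiringer's analysis of pure recombination [12]. This yields
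$$\sum_{t=0}^{T+1}\Delta(\phi^t)\le K(\varepsilon+Y).\tag{7}$$
Let $\phi^\otimes$ be the state with independent bits and the same frequencies $x_i$ as $\phi$. By inclusion and exclusion, $\|\phi-\phi^\otimes\|\le K\Delta(\phi)$.

*Step 2: the deep strings.* For $S\subseteq I$ let $w_S$ be the total frequency of the strings with $j\cap I=S$, so that $z_S=\sum_{S\subseteq S'\subseteq I}w_{S'}$. Let $S$ be deep and choose $j\notin C$ with $j\cap I\subsetneq S$. We have $x_i\le\delta$ for $i\in I$, and $\phi^\otimes_j\ge P_{j\cap I}/K$. Therefore
$$P_S\le\delta P_{j\cap I}\le K\delta\,\phi_j^\otimes\le K\delta(y+\Delta).$$
If $S'$ and $S''$ are nonempty subsets of $I$, then $z_{S''}\le\delta$ and $P_{S'}\le\delta$. By (5) and (6) the sum in (3) is thus at most $K\delta(y+\Delta)$. Moreover,
$$R(S)w_S(\hat\phi)\le\frac{1-\beta}{1-\delta}\,w_S(\phi)\le\left(1-\frac\beta2\right)w_S(\phi).$$
Since $w_S\le z_S$, equation (3) implies
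$$w_S(\phi^{t+1})\le\left(1-\frac\beta2\right)w_S(\phi^t)+K\sum_{S\subsetneq S'\subseteq I}w_{S'}(\phi^t)+K\delta\left(y(\phi^t)+\Delta(\phi^t)\right).$$
Let $w$ be the total frequency of the deep strings, and note that $w(\phi^0)\le\varepsilon$. We sum over $t$, use (7), and argue by downward induction on $|S|$ to get
$$\sum_{t=0}^Tw(\phi^t)\le K(\varepsilon+\delta Y).\tag{8}$$

*Step 3: the effect of selection.* Let $D=\sum_{i\in I}x_i=\sum_j|j\cap I|\phi_j$. Crossover preserves $D$, so
$$D(G(\phi))-D(\phi)=\frac1{\bar g}\sum_{j\notin C}\phi_j\,(g_j-1)\left(|j\cap I|-D(\phi)\right).$$
Here $|j\cap I|\ge1$ and $D\le l\delta\le1/2$. The strings in this sum that are not deep have $g_j\le1-\beta$. The right-hand side is therefore at most $-\beta'y+Kw$ for a constant $\beta'>0$. Summing over $t$ and using $D\ge0$ and (8), we obtain
$$\beta'Y\le K\varepsilon+K\delta Y.$$
We now fix $\delta$ so small that this implies $Y\le K\varepsilon$.

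By (5) the total movement of each $x_i$ up to time $T+1$ is at most $KY$. Together with (7) this gives $\|\phi^{T+1}-\psi\|\le K\varepsilon$. For small $\varepsilon$ this is less than $\delta$, and by induction all estimates hold for every $T$. So $\psi$ is Lyapunov stable. Furthermore the $x_i$ converge, while $y$ and $\Delta$ tend to 0, so the orbit converges to a point of $Z(C)$. As $\psi$ was arbitrary, $C$ is stable.

Now assume $\lambda(C)>1$. Choose $k\in C$ and $j\notin C$ with $R(j\oplus k)g_j(e_k)>1$ and $|j\oplus k|$ minimal, and rename bit values so that $k=\emptyset$. The states supported on subsets of $j$ form an invariant face, to which we restrict attention. For $\emptyset\ne i\subsetneq j$ we have $R(i)g_i(e_k)\le1$. This follows from minimality if $i\notin C$, and from $g_i=1$ if $i\in C$.

Put $N(\phi)=\sum_{i\ne\emptyset}B^{|i|}\phi_i$ with $B>1$. The parents $i$ and $\emptyset$ produce $i$ with probability $R(i)/2$, and otherwise a proper subset of $i$. Two nonempty parents are selected with probability $O(N^2)$. Hence
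$$G(\phi)_j\ge R(j)\hat\phi_j\hat\phi_\emptyset,\qquad N(G(\phi))\le\sum_{i\ne\emptyset}\left(R(i)+\frac2B\right)B^{|i|}\hat\phi_i+O(N^2).$$
Choose first $\eta>0$ small, then $B$ large, and then $\delta>0$ small. For $N(\phi)\le\delta$ we get
$$G(\phi)_j\ge(1+3\eta)\phi_j,\qquad N(G(\phi))\le(1+\eta)N(\phi)+K_0\phi_j\tag{9}$$
with a constant $K_0$. Call a step from $\phi$ to $\phi'$ *regular* if
$$\phi'_j\ge(1+2\eta)\phi_j,\qquad N(\phi')\le(1+\eta)N(\phi)+(K_0+1)\phi_j.$$
Consider regular steps starting from $(1-\varepsilon)e_k+\varepsilon e_j$. The frequency $\phi_j$ grows geometrically, and $N/\phi_j$ stays below a constant $K_1$ independent of $\varepsilon$. By (9) the steps of (1) are regular until $N>\delta$, and at that time $\phi_j>\delta/K_1$. Since $\phi_j=0$ on $Z(C)$, the network is unstable. ■

To understand the first part, note that all strings better than $C$ are deep. Crossover may keep assembling them from pieces present in the population. By (8), however, it produces many more strings that are worse than $C$, and selection against those removes the pieces. As a first consequence, Proposition 4 of [8] extends to redundant codings.

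**Corollary 1.** Every network of a strict equilibrium is stable.

**Proof.** Let $k\in C$ and $j\notin C$. Either $f_j(e_k)<f_k(e_k)$, or $j$ codes the same action as $k$. In the second case $j$ is not a neighbor of $k$, so $R(j\oplus k)<1$. ■

The next result shows what the criterion means for a finite population with mutation.

**Proposition 2.** Fix the coding, the payoffs, and the crossover operator, and start the Markov chain in a homogeneous state of $C$.

(a) If $\lambda(C)<1$, then for every neighborhood $U$ of $Z(C)$ there are $\kappa,\mu_0>0$ such that, for $\mu\le\mu_0$, the chain leaves $U$ within $T$ generations with probability at most $2rTe^{-\kappa n}$.

(b) If $\lambda(C)>1$, there are a neighborhood $U$ of $Z(C)$ and a constant $K$ such that, for $\mu=n^{-4}$ and large $n$, the chain leaves $U$ within $Kn^2$ generations with probability at least $n^{-K}$.

**Proof.** (a) An asymptotically stable compact set attracts a compact neighborhood uniformly. Hence there are a compact neighborhood $U'$ of $Z(C)$ and a time $T_0\geq1$ such that orbits from $U'$ stay in the interior of $U$ and $G^{T_0}(U')$ lies in the interior of $U'$. By uniform continuity there is $\delta>0$ such that any sequence starting in $U'$ with $\|\phi^{t+1}-G(\phi^t)\|\le\delta$ returns to $U'$ every $T_0$ steps and stays in $U$. For small $\mu$, Hoeffding's inequality bounds the probability of a larger error in one step by $2re^{-\kappa n}$.

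(b) Take $k,j,\delta,K_1$ from the last part of the proof of Proposition 1, and let $U=\{\phi:\phi_j<\delta/K_1\}$. We first make two observations about the chain without mutation.

Start with $n_0$ copies of $j$ and $n-n_0$ copies of $k$. As long as all steps have been regular and $N\le\delta$, the next values of $\phi_j$ and $N$ have conditional variance $O(\phi_j/n)$. By (9) and Chebyshev's inequality, step $t$ is the first irregular one with probability $O(n_0^{-1}(1+2\eta)^{-t})$. For a large constant $n_0$ the chain therefore leaves $U$ within $O(\log n)$ steps with probability at least $1/2$.

Next, a single neutral neighbor takes over an otherwise homogeneous population with probability $1/n$. If $x$ is its frequency, the mean of $x(1-x)$ shrinks by the factor $1-1/n$ per generation. So the outcome is still undecided after $n^2$ generations with probability at most $e^{-n}$.

Now follow a path in $C$ from the initial string to $k$. For each edge prescribe one bit flip, followed by $n^2$ generations without flips. Then prescribe the flips that turn $n_0$ copies of $k$ into $j$, followed by $O(\log n)$ generations without flips. This pattern has a bounded number of flips among $O(n^3)$ bits, so it has probability $n^{-O(1)}$. The flips are independent of selection and crossover, and the two observations give the claim. ■

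## 4. The length of the coding

We now measure how much of the converse of Corollary 1 a coding provides. The *guarantee* $\rho(c)$ is the infimum of
$$\frac{u_a(a)}{\max_bu_b(a)}$$
over all payoff functions and all actions $a$ that have a stable network. Thus $\rho(c)=1$ means that only equilibria can have stable networks. For a network $C$ and an action $b$ other than its own, put
$$R(C,b)=\max\{R(j\oplus k):\ k\in C,\ c(j)=b\}.$$

**Proposition 3.** The guarantee is $\rho(c)=\min_{C,b}R(C,b)$. It has the same value if only state independent payoffs are admitted.

**Proof.** If a network $C$ of $a$ is stable, then $\lambda(C)\le1$, so $u_a(a)\ge R(C,b)u_b(a)$ for all $b\ne a$. Conversely, let $R(C,b)<\rho<1$. Give $a$ the constant payoff 1, $b$ the payoff $1/\rho$, and all other actions the payoff $1/2$. Then $\lambda(C)<1$, so $C$ is stable and $\rho(c)\le\rho$. ■

For $0<\rho\le1$ let $m(\rho)$ be the largest number of actions that admit a coding of length $l$ with guarantee at least $\rho$. Every smaller number of actions admits one too. Indeed, if two actions are merged, every new network contains an old one, so the guarantee does not decrease. We put
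$$V(\rho)=|\{S\subseteq L:\ R(S)\ge\rho\}|.$$

**Proposition 4.** For every coding, all but at most $2^lV(\rho)$ of the $m^2$ ordered pairs $(a,b)$ have the following property. There are state independent payoffs with $u_a<\rho u_b$ for which every network of $a$ is stable. In particular,
$$m(\rho)\le\sqrt{2^lV(\rho)}.$$

**Proof.** At most $2^lV(\rho)$ pairs have the form $(c(k),c(k\oplus S))$ with $R(S)\ge\rho$. Let $(a,b)$ be any other pair. Then $a\ne b$, and there is $\rho'<\rho$ such that $R(j\oplus k)<\rho'$ whenever $c(k)=a$ and $c(j)=b$. Take $u_a=1$, $u_b=1/\rho'$, and all other payoffs equal to $1/2$. Every network of $a$ then has $\lambda(C)<1$, and Proposition 1 applies. ■

By Proposition 2(a), a population caught on such a network stays near it for a time exponential in $n$, in spite of neutral drift and rare mutations. We show next that the bound is nearly attained for every crossover operator and every $\rho$.

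**Proposition 5.** For $l\ge12$ and $0<\rho\le1$,
$$m(\rho)\ge\frac{\sqrt{2^lV(\rho)}}{46\,l^3}.$$

**Proof.** Write $Q_d=\{0,1\}^d$. Put $g=\lceil\log(2l)\rceil$ and $d=l-2g\ge2$, so that $\Omega=Q_g\times Q_g\times Q_d$. We first partition $Q_d$ into classes that are pairwise within reach of each other. Then we use the other $2g$ bits to make each class connected, a strategy used for adjacent classes by Wood [24].

Let $\mathcal F$ be the family of subsets $S$ of the last $d$ positions with $R(S)\ge\rho$. By monotonicity of $R$ we have $|\mathcal F|\ge V(\rho)/4^g$. Let $\mathcal F'$ consist of the members of odd size. It contains the $d$ singletons, and every member of even size has a neighbor in it. Hence $|\mathcal F'|\ge|\mathcal F|/(d+1)$.

Let $v$ be the least integer with $4^v|\mathcal F'|\ge d2^{d-1}$. Then $v\geq1$ and
$$4^v<\frac{d\,2^{d+1}}{|\mathcal F'|}\le2^{d+1},$$
so $v\le d-1$.

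We use the greedy construction of linear covering codes (see Cohen and Frankl [6]). Suppose a set $\mathcal B$ of odd strings misses a fraction $\theta$ of all odd strings. For a random even string $h$, the set $\mathcal B\cup(\mathcal B\oplus h)$ misses on average a fraction $\theta^2$. Starting from $\mathcal F'$, we can therefore choose even strings $h_1,\dots,h_{2v}$ after which the fraction missed is at most
$$\left(1-\frac{|\mathcal F'|}{2^{d-1}}\right)^{4^v}\le e^{-d}<2^{1-d}.$$
Thus no odd string is missed. Choose $v$-dimensional subspaces $W$ and $W'$ of the even strings, containing $h_1,\dots,h_v$ and $h_{v+1},\dots,h_{2v}$ respectively. Then every odd string is a sum of elements of $W$, $W'$, and $\mathcal F'$.

The even strings split into $M=2^{d-1-v}$ cosets of $W$, and the odd strings into $M$ cosets of $W'$. Pair these cosets arbitrarily to form $M$ classes. Any even coset and any odd coset contain two strings whose difference lies in $\mathcal F'$, so the same holds for any two classes. Since $2^g<4l$,
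$$M^2>\frac{2^d|\mathcal F'|}{8d}\ge\frac{2^lV(\rho)}{8d(d+1)16^g}\ge\frac{2^lV(\rho)}{2048\,l^6}.\tag{10}$$

To connect the classes we route a permutation, as in [4, 13]. Every permutation of $Q_d$ is a product of $2d-1$ permutations, each of which affects only one coordinate (Beneš [3]; see also Proposition 1.2 of [4]). Let $\sigma$ be a permutation whose cycles are the $M$ classes. Adding identity factors, write $\sigma=\sigma_\tau\circ\dots\circ\sigma_1$ with $\tau=2^g$. Let $s_0=0,s_1,\dots,s_{\tau-1}$ be a cyclic Gray code of $Q_g$, and define
$$E(t,z)=\begin{cases}\{s_t\}\times Q_g\times\{z\},&z\in Q_d\text{ even},\\ Q_g\times\{s_t\}\times\{z\},&z\in Q_d\text{ odd}.\end{cases}$$
This use of rows and columns is as in Kotlov [15]. The sets $E(t,z)$ are connected and partition $\Omega$. If $z'$ equals $z$ or is a neighbor of $z$, then some string of $E(t,z)$ has a neighbor in $E(t+1\bmod\tau,z')$. In the first case the two sets are adjacent parallel rows or columns, and in the second case a row crosses a column.

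Assign to the class of $z$ all sets $E(t,\sigma_t\circ\dots\circ\sigma_1(z))$ with $0\le t<\tau$. This defines a coding with $M$ actions. The sets assigned through $z$ form a chain from $E(0,z)$ to $E(0,\sigma(z))$, so every action has exactly one network. That network contains $(0,0,z)$ for all $z$ in its class. By Proposition 3 the guarantee is at least $\rho$, and (10) completes the proof. ■

Since $V(1)=l+1$, an exact converse requires
$$l\ge2\log m-\log(l+1)\tag{11}$$
for every crossover operator. For shorter strings the operator matters. We treat one point crossover first, where a simple explicit coding is almost optimal.

**Proposition 6.** Under one point crossover with probability $\chi\in(0,1]$, the best guarantee of a coding of $m$ actions, $2\le m\le2^l$, is $1-\chi w/(l-1)$, where the integer $w\ge0$ satisfies
$$2\log m-l-\log(l+1)\ \le\ w\ \le\ \max\{0,\ 2\lceil\log m\rceil-l+1\}.$$

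**Proof.** By (2) and Proposition 3 the best guarantee has this form with $0\le w\le l-1$. At most $l2^w$ nonempty sets satisfy $\max S-\min S\le w$. Hence $V\le(l+1)2^w$, and Proposition 4 gives the first inequality.

For the second put $q=\lceil\log m\rceil$ and $w_0=\max\{0,2q-l+1\}$. There is nothing to prove if $q=l$. Otherwise split a string into a switch bit $s$, the next $w_0$ bits $p$, and two blocks $x,x'$ of $q-w_0$ bits each. Any remaining bits are ignored. Let the string code the action $(p,x)$ if $s=0$ and $(p,x')$ if $s=1$. Each of the $2^q$ actions has one network. The actions $(p,x)$ and $(p',x')$ are coded by $(0,p,x,x')$ and $(1,p',x,x')$, which differ only in the first $w_0+1$ positions. Hence $w\le w_0$. ■

For $w_0=0$ this coding is the clique minor of Chandran and Sivadasan [5]. It shows that $2\lceil\log m\rceil+1$ bits suffice for guarantee 1 under every crossover operator, so (11) is asymptotically sharp. For $m=\lfloor2^{\alpha l}\rfloor$ with $1/2<\alpha<1$, the best guarantee under one point crossover is
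$$1-\chi(2\alpha-1)+O\!\left(\frac{\log l}{l}\right).$$

For uniform crossover we need the binary entropy function $H$, restricted to $[0,1/2]$.

**Proposition 7.** Fix $\alpha\in(1/2,1)$. Under uniform crossover with probability $\chi\in(0,1]$, the best guarantee of a coding of $\lfloor2^{\alpha l}\rfloor$ actions is
$$1-\chi+\chi\,2^{-lH^{-1}(2\alpha-1)+O(\log l)}.$$

**Proof.** By (2) and Proposition 3 every guarantee has the form $\rho_t=1-\chi+\chi2^{1-t}$, and $V(\rho_t)=\sum_{i\le t}\binom li$. For $1\le t\le l/2$ we have $\log V(\rho_t)=lH(t/l)+O(\log l)$, so Propositions 4 and 5 give
$$2\log m(\rho_t)=l+lH(t/l)+O(\log l).$$
The derivative of $H$ is positive at $H^{-1}(2\alpha-1)$. Hence the least $t$ with $m(\rho_t)\ge\lfloor2^{\alpha l}\rfloor$ is $lH^{-1}(2\alpha-1)+O(\log l)$. ■

As an illustration take $\chi=1$ and strings one third longer than necessary, so that $\alpha=3/4$. Under one point crossover a suitable coding ensures that stable networks earn about half of the best reply payoff, and no coding ensures substantially more. Under uniform crossover every coding admits payoffs for which a stable network earns only a fraction of about $2^{-0.11l}$.

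## 5. The limit distribution

Dawid [8] conjectured that the limit distribution of the Markov chain is concentrated on the stable homogeneous states. We consider the corresponding statement for networks, letting first $\mu\to0$ and then $n\to\infty$.

For fixed $n$ the stationary distribution converges, as $\mu\to0$, to a distribution $\pi_n$ on the homogeneous states (Davis and Principe [7]). We regard $\pi_n$ as a distribution on $\Omega$ and describe it by the method of Fudenberg and Imhof [11]. For neighbors $k$ and $j$, let $\gamma_{kj}>0$ be the probability that, without mutation, one copy of $j$ takes over a population with $n-1$ copies of $k$. Put $\gamma_{kj}=0$ for the other pairs.

Two or more bit flips in one generation have probability $O(\mu^2)$, and the chain without mutation is absorbed almost surely. So the chain observed only in homogeneous states moves from $e_k$ to $e_j$, $j\neq k$, with probability $n\mu\gamma_{kj}+o(\mu)$. Thus $\pi_n$ is the unique stationary distribution for the rates $\gamma_{kj}$.

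We say that $b$ *can replace* $a$ if $u_b(\xi)\ge u_a(\xi)$ for all $\xi$ supported on $\{a,b\}$.

**Proposition 8.**

(a) Let $\rho(c)=1$, and assume that a sequence of replacements leads from every action to a strict equilibrium. Then the weight that $\pi_n$ gives to the strings coding strict equilibria tends to 1. The assumption on the payoffs holds, for example, if there is a strictly dominant action.

(b) Let $m^2>(l+1)2^l$ and $\Gamma>1$. For every coding there are payoffs, affine in $\xi$, with a strictly dominant action $b$ and an action $a$ such that $u_b(a)>\Gamma u_a(a)$ and $\pi_n(c^{-1}(a))\to1$. If $\Gamma R(L)\ge1$, the networks of $b$ are stable and all other networks are unstable.

**Proof.** Crossover has no effect on a population of two neighboring strings. Let $J$ be the number of copies of $j$, put $x=J/n$, and let $\omega(x)=f_j/f_k$. The next value of $J$ is binomial with parameters $n$ and $p=\omega x/(\omega x+1-x)$. We need three estimates, each obtained by optional stopping.

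(i) If $\omega\ge1$ everywhere, then $J$ is a submartingale, so $\gamma_{kj}\ge1/n$.

(ii) Suppose $\omega\le\omega_0<1$ on $[0,x_0]$, where $0<x_0<1$. On this interval $p\le\theta x$ with $\theta=\omega_0/(\omega_0x_0+1-x_0)<1$. Choose $s>0$ with $\theta(e^s-1)\le s$. Then $e^{sJ}$ is a supermartingale until $J\ge x_0n$, so $\gamma_{kj}\le e^{s(1-x_0n)}$.

(iii) Suppose $\omega\ge e^{-\zeta}$ everywhere, where $0<\zeta\le1/3$. Put $\Psi(t)=\ln(1-x+xe^t)-tx$. Then $\Psi(0)=\Psi'(0)=0$, and $\Psi''(t)$ lies between $x(1-x)e^{-|t|}$ and $x(1-x)e^{|t|}$. Since $e^{3\zeta}\le4$, this implies $\Psi(2\zeta)\ge\Psi(-\zeta)$, and hence
$$1+p(e^{3\zeta}-1)\ge\frac{1-x+xe^{2\zeta}}{1-x+xe^{-\zeta}}\ge e^{3\zeta x}.$$
So $e^{3\zeta J}$ is a submartingale, and $\gamma_{kj}\ge3\zeta e^{-3\zeta n}$.

Now let $E\subseteq\Omega$. Suppose that all rates leaving $E$ are at most $\gamma^+$, and that every string has a path to $E$ with rates at least $\gamma^-$. In the stationary state the flow into $E$ equals the flow out of $E$, which is at most $l\gamma^+$. Likewise the flow into a string $j$ is at most $l\pi_n(j)$. Going backwards along a shortest such path, we obtain
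$$\pi_n(\Omega\setminus E)\le r\gamma^+(l/\gamma^-)^r.\tag{12}$$

For (a) let $E$ be the set of strings coding strict equilibria. By (ii) we can take $\gamma^+$ exponentially small in $n$. By Proposition 3 every network has a neighbor coding each other action. Every replacement can therefore be carried out after some neutral steps, and by (i) we can take $\gamma^-=1/n$. The claim follows from (12).

For (b), the count in the proof of Proposition 4 gives two different actions $a$ and $b$ that are nowhere coded by neighbors. For $0<\varepsilon\le1/4$ define
$$u_a=1,\qquad u_b=1+\varepsilon+\Gamma\xi_a,\qquad u_o=1-\varepsilon\xi_o-\tfrac12\xi_a\quad(o\ne a,b).$$
The action $b$ is strictly dominant. Let $E=c^{-1}(a)$. An edge leaving $E$ leads to an action $o$, so $\omega\le3/4$ on $[0,1/2]$. By (ii) we can take $\gamma^+=Ke^{-\kappa n}$ with absolute constants $K,\kappa>0$. On every edge starting outside $E$ we have $\omega\ge(1-\varepsilon)/(1+\varepsilon)$. For small $\varepsilon$, estimate (iii) thus applies with $3\zeta r<\kappa$, and (12) gives $\pi_n(E)\to1$.

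The networks of $b$ are stable by Corollary 1. When everybody uses $o$, every other action earns more than $o$, so the networks of $o$ have $\lambda(C)>1$. Finally, if $\Gamma R(L)\ge1$, the networks of $a$ have $\lambda(C)\ge R(L)(1+\varepsilon+\Gamma)>1$. ■

We have $R(L)>0$ for uniform crossover, and for one point crossover with $\chi<1$. For these operators, and in this order of limits, the conjecture therefore fails for every coding that violates (11). This includes all one-to-one codings with $l\ge2$, where the statement is exactly the one about homogeneous states in [8].

## 6. Conclusion

Dawid's stability criterion remains valid for neutral networks, apart from the boundary case $\lambda(C)=1$, which we have not decided. This limits what any coding chosen independently of the payoffs can achieve. To ensure that all stable networks are equilibria, $(2+o(1))\log m$ bits are necessary and sufficient. The same length is necessary and sufficient for the limit distribution, taken with $\mu\to0$ before $n\to\infty$, to select a strictly dominant action whenever there is one. With fewer bits the best guarantee is governed by the single function $V(\rho)$. It declines linearly in $\log m$ under one point crossover, and falls exponentially fast to $1-\chi$ under uniform crossover.

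The guarantee concerns populations in which all agents use the same action, and it does not exclude other attractors. Weissman [23] has recently given examples of stable polymorphisms, cycles, and chaos even for state independent fitness. A coding that also excluded such behavior would still have to satisfy Proposition 4, but we do not know how many additional bits it would need.

## References

[1] R. Ahlswede, S. L. Bezrukov, A. Blokhuis, K. Metsch, and G. E. Moorhouse, "On Partitioning the n-Cube into Sets with Mutual Distance 1," *Applied Mathematics Letters*, **6** (1993) 17–19.

[2] J. Arifovic, "Genetic Algorithm Learning and the Cobweb Model," *Journal of Economic Dynamics and Control*, **18** (1994) 3–28.

[3] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic* (Academic Press, New York, 1965).

[4] I. Benjamini, O. Kalifa, and E. Tzalik, "Hypercube Minor-Universality," arXiv:2501.13730 (2025).

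[5] L. S. Chandran and N. Sivadasan, "On the Hadwiger's Conjecture for Graph Products," *Discrete Mathematics*, **307** (2007) 266–273.

[6] G. Cohen and P. Frankl, "Good Coverings of Hamming Spaces with Spheres," *Discrete Mathematics*, **56** (1985) 125–131.

[7] T. E. Davis and J. C. Principe, "A Markov Chain Framework for the Simple Genetic Algorithm," *Evolutionary Computation*, **1** (1993) 269–288.

[8] H. Dawid, "A Markov Chain Analysis of Genetic Algorithms with a State Dependent Fitness Function," *Complex Systems*, **8** (1994) 407–417.

[9] H. Dawid and M. Kopel, "On Economic Applications of the Genetic Algorithm: A Model of the Cobweb Type," *Journal of Evolutionary Economics*, **8** (1998) 297–315.

[10] M. Ebner, M. Shackleton, and R. Shipman, "How Neutral Networks Influence Evolvability," *Complexity*, **7** (2001) 19–33.

[11] D. Fudenberg and L. A. Imhof, "Imitation Processes with Small Mutations," *Journal of Economic Theory*, **131** (2006) 251–262.

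[12] H. Geiringer, "On the Probability Theory of Linkage in Mendelian Heredity," *Annals of Mathematical Statistics*, **15** (1944) 25–57.

[13] E. Hogan, L. Michel, A. Scott, Y. Tamitegama, J. Tan, and D. Tsarev, "Tight Bounds for Hypercube Minor-Universality," arXiv:2502.06629 (2025).

[14] J. H. Holland, *Adaptation in Natural and Artificial Systems* (University of Michigan Press, Ann Arbor, 1975).

[15] A. Kotlov, "Minors and Strong Products," *European Journal of Combinatorics*, **22** (2001) 511–512.

[16] A. E. Nix and M. D. Vose, "Modeling Genetic Algorithms with Markov Chains," *Annals of Mathematics and Artificial Intelligence*, **5** (1992) 79–88.

[17] S.-C. Park and J. Krug, "Bistability in Two-Locus Models with Selection, Mutation, and Recombination," *Journal of Mathematical Biology*, **62** (2011) 763–788.

[18] F. Rothlauf and D. E. Goldberg, "Redundant Representations in Evolutionary Computation," *Evolutionary Computation*, **11** (2003) 381–415.

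[19] G. J. Szöllősi and I. Derényi, "The Effect of Recombination on the Neutral Evolution of Genetic Robustness," *Mathematical Biosciences*, **214** (2008) 58–62.

[20] M. D. Vose and G. E. Liepins, "Punctuated Equilibria in Genetic Search," *Complex Systems*, **5** (1991) 31–44.

[21] M. D. Vose and A. H. Wright, "Stability of Vertex Fixed Points and Applications," in *Foundations of Genetic Algorithms 3* (Morgan Kaufmann, 1995).

[22] L. Waltman, N. J. van Eck, R. Dekker, and U. Kaymak, "Economic Modeling Using Evolutionary Algorithms: The Effect of a Binary Encoding of Strategies," *Journal of Evolutionary Economics*, **21** (2011) 737–756.

[23] D. B. Weissman, "Constant Selection on Haplotypes Can Maintain Genetic Diversity and Lead to Cycles and Chaos," arXiv:2612.27555 (2026).

[24] D. R. Wood, "Clique Minors in Cartesian Products of Graphs," *New York Journal of Mathematics*, **17** (2011) 627–682.
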